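# Sample-optimal learning of stabilizer states with few copies in memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Caro, Larocca and West proved that $n+\log_2(1/\delta)+O(1)$ copies are necessary and sufficient to identify an $n$-qubit stabilizer state with failure probability $\delta$. Their algorithm measures all the copies jointly and, at fixed $\delta$, takes time $O(n^5)$. We show that the joint measurement is unnecessary. At fixed $\delta$, a learner that never holds more than $O(n\log n)$ qubits succeeds with $n+O(1)$ copies in time $O(n^3)$. With room for a fixed number $k$ of copies, $(1+2^{-\Omega(k)})n$ copies suffice. With $k$-copy measurements and no quantum memory between them, $(1+O(1/k))n$ suffice. The best previous coefficient for fixed $k$ was the $2$ of Bell sampling. The proofs rest on a circuit that converts copies of the state into a table of its quadratic phase, correct up to an error of small rank.

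## I. Introduction

Stabilizer states are the basic objects of quantum error correction, and one of the few natural families whose learning complexity is known almost exactly. They are therefore a good setting in which to ask how much quantum coherence optimal learning requires.

Aaronson and Gottesman [1] showed that $O(n)$ copies identify an $n$-qubit stabilizer state. Montanaro [2] achieved this with two-copy Bell measurements, and a variant of his algorithm uses $2n+O(1)$ copies at fixed failure probability [3, App. A]. Arunachalam and Schatzki [4] studied memories smaller than one copy. Bittel, Eisert, Gong, Mele and Schatzki [5] gave an adaptive single-copy learner using $4n+o(n)$ copies.

Write $\Lambda=\lceil\log_2(1/\delta)\rceil$. For unrestricted measurements and $0<\delta<1/8$, Chang, Caro, Larocca and West [3] proved that the optimal number of copies satisfies
$$n+\Lambda-3\le L_\delta(n)\le n+\Lambda+4,\tag{1}$$
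and attained the upper bound in time $O(n(n+\Lambda)^4)$. Hayashi and Lu [6] then computed the optimal success probability exactly, again for a measurement on all the copies.

These results obtain the leading coefficient one only by keeping $\Theta(n^2)$ qubits coherent. Ref. [3] names this as its main limitation and asks whether a fixed number of copies at a time would do. We show that a fixed number gives a coefficient arbitrarily close to one, that any growing number gives coefficient one, and that logarithmically many give $n+O(1)$ copies.

| Approach | Copies | Registers held at once | Time |
|---|---|---|---|
| Adaptive single-copy [5] | $4n+o(n)$ | $1$ | $O(n^3)$ |
| Bell sampling [2, 3] | $2n+O(1)$ | $2$ | $O(n^3)$ |
| Chang et al. [3] | $n+O(1)$ | $n+O(1)$ | $O(n^5)$ |
| Theorem 1(a) | $n+O(1)$ | $O(\log n)$ | $O(n^3)$ |
| Theorem 1(b) | $(1+O(1/k))n$ | $k$, all measured in each round | $O(n^3)$ |
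| Theorem 1(c) | $(1+2^{-\Omega(k)})n$ | $k$ | $O(n^3)$ |

*Table I. Stabilizer learners at fixed $\delta$ and $k$, for large $n$. A register has $n$ qubits.*

A learner has **width** $k$ if it receives copies one at a time and never holds more than $k$ registers of $n$ qubits, including the incoming copy, plus $O(k^2)$ other qubits. Time counts arbitrary one- and two-qubit gates and classical bit operations. From here on, implied constants are absolute.

**Theorem 1.** *Let $n\ge1$ and $0<\delta<1/8$. An unknown $n$-qubit stabilizer state can be identified from $t$ copies, with worst-case failure probability at most $\delta$, in each of the following ways.*

*(a) With $t=n+2\Lambda+O(1)$ and width $k=O(\log(n/\delta))$, in time $O(t^3+t^2k^2)$.*

*(b) For any $k\ge1$, with $t=n+O(n/k+\Lambda)$, by adaptive measurements on at most $k$ copies with no quantum memory between measurements, in time $O(nt^2)$.*

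*(c) For any $k\ge1$, with $t=n+O(2^{-k/8}n+2^{k/8}\Lambda)$ and width $k$, in time $O(t^3+t^2k^2)$.*

*(d) With $t=n+\Lambda+4$, by a collective measurement, in time $O(n^2t\log(n/\delta))$.*

By (1), part (a) is optimal up to an additive constant at fixed $\delta$. Parts (a)–(c) use new algorithms, while part (d) is a faster implementation of the algorithm of [3]. Applying the theorem to Choi states, as in [3], gives the following.

**Corollary 1.** *An $n$-qubit Clifford unitary can be learned from $2n+2\Lambda+O(1)$ forward queries using $O(n\log(n/\delta)+\log^2(n/\delta))$ qubits.*

We use two ideas from the closest earlier work. Isotypic compression followed by a Fourier transform over quadratic forms comes from [3]. Adaptively building a Clifford circuit that shrinks the support of the state comes from [5], whose algorithm is essentially our round of size one. The main new ingredients are a bound on the rank of the Fourier error (Lemma 2) and a small coherent window that can absorb copies and release classical data (Lemmas 5 and 6).

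## II. Upper bounds

This section describes the algorithms and deduces Theorem 1. The lemmas are proved in the appendices.

### A. Learning algorithm overview

A **form** on a binary vector space is a $\mathbb Z_4$-valued function satisfying
$$f(y+z)=f(y)+f(z)+2B_f(y,z)$$
for a symmetric $\mathbb F_2$-bilinear map $B_f$. The forms on $\mathbb F_2^m$ are the functions $\sum_j\alpha_jy_j+2\sum_{j<l}\beta_{jl}y_jy_l$. They make up the group $\Upsilon_m\cong\mathbb Z_4^m\times\mathbb F_2^{\binom m2}$, and we store a form as its **table** $(\alpha,\beta)$. A linear functional $\ell$ gives a form $[\ell]$ with values in $\{0,1\}\subset\mathbb Z_4$.

The rank and radical of $f$ are those of $B_f$. Call $f$ **regular** if it vanishes on its radical. Since $f$ is additive on its radical,
$$\Big|\sum_{y\in\mathbb F_2^m}i^{f(y)}\Big|^2=2^m\sum_{z\in\operatorname{rad}f}i^{f(z)}=\begin{cases}2^{2m-\operatorname{rk}f}&f\text{ regular},\\0&\text{otherwise.}\end{cases}\tag{2}$$
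The forms with the same bilinear part as $f$ are the $2^m$ forms $f+2[\ell]$. Exactly $2^{\operatorname{rk}f}$ of them are regular.

The learner maintains a Clifford circuit $C$, applies it to every incoming copy of the unknown state $|\psi\rangle$, and works with $|\phi\rangle=C|\psi\rangle$. The computational-basis support of $\phi$ is an affine space, of dimension $d=d(\phi)$. The goal is to reach $d=0$. One more copy then gives a string $x$ with $|\psi\rangle\propto C^\dagger|x\rangle$.

Call $\phi$ **anchored** if $\langle0^n|\phi\rangle\neq0$. We can anchor it by measuring one copy and appending the corresponding bit flips to $C$. Up to a global phase, an anchored state is
$$|\phi\rangle=2^{-d/2}\sum_{x\in W}i^{q(x)}|x\rangle,$$
where $W$ is a $d$-dimensional subspace and $q$ is a form on $W$ [7].

#### 1. Transcribing the phase

View $X\in W^m$ as an $n\times m$ matrix. The **window** of size $m$ is the state
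$$|\Phi_m(\phi)\rangle=|W|^{-m/2}\sum_{X\in W^m}|X\rangle|q\circ X\rangle .$$
It holds $m$ points of the support, together with the table of $q$ on those points. Let $\tau_E$ add the form $E$ to the table. From $m$ copies we can prepare a window with an error in its table.

**Lemma 1 (transcription).** *For each $m\ge1$ there is a unit vector $(a(E))_{E\in\Upsilon_m}$, invariant under $E\mapsto E\circ g$ for $g\in GL_m(\mathbb F_2)$, and a circuit that maps*
$$|\phi\rangle^{\otimes m}\longmapsto\sum_Ea(E)\,\tau_E|\Phi_m(\phi)\rangle$$
*for every anchored $\phi$. It uses $O(nm^2+m^3)$ gates and $O(m^2)$ ancillae. For $m=1$, $|a(E)|^2=1/4$ for all $E$.*

The error does not depend on the state, and its rank stays bounded in expectation as $m$ grows.

**Lemma 2 (rank bound).** *If $E$ is drawn with probability $|a(E)|^2$, then uniformly in $m$ and $r$,*
$$\Pr[\operatorname{rk}E=r]=O(2^{-r/2}),\qquad\Pr[E\text{ is not regular}]=O(2^{-m/2}).$$

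#### 2. Shrinking the support

Suppose we know an injective $X_1\in W^u$ and a form $f_1=q\circ X_1+E_1$. Their **fold** $F$ is the following Clifford circuit of $O(nu)$ gates:

1. a CNOT circuit $N$ with $NX_1=\binom{I_u}{0}$;
2. the phase $i^{-f_1(y)}$, where $y$ denotes the first $u$ bits;
3. Hadamard gates on those $u$ qubits.

**Lemma 3.** $d(F\phi)=d(\phi)-u+\operatorname{rk}E_1$.

A **round of size $m$** uses $m+1$ copies. It anchors $\phi$, transcribes $m$ copies, and measures everything, obtaining $X$ and $f=q\circ X+E$. Let $K=\ker X$, and let $K^\perp$ be its orthogonal space under $B_f$. The round chooses a complement $Y$ of $K\cap K^\perp$ in $K^\perp$. It then appends to $C$ the fold of $(X|_Y,f|_Y)$, written in any basis of $Y$.

**Lemma 4.** *If a round of size $m$ changes $d$ to $d'$, then*
$$\mathbb E\big[2^{d'}-1\mid E\big]\le(2^d-1)\,2^{\operatorname{rk}E-m}.$$

Thus a round wastes only $O(1)$ copies, whatever its size.

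#### 3. Sliding the window

To avoid paying this cost repeatedly, we keep a window alive. The first operation enlarges it by one copy, with exponentially small error.

**Lemma 5 (growth).** *For $w\ge1$, a circuit with $O(nw^2+w^3)$ gates and $O(w^2)$ ancillae maps $|\Phi_w(\phi)\rangle|\phi\rangle$ to a state at Euclidean distance $\sqrt{3/(2^{w+1}-1)}$ from $|\Phi_{w+1}(\phi)\rangle$, for every anchored $\phi$.*

The second operation measures part of the window and leaves a window for the updated state. It also removes the transcription error. Call $E\in\Upsilon_{u+w}$ **$u$-good** if
$$E(y,z)=E_1(y+Rz)\qquad(y\in\mathbb F_2^u,\ z\in\mathbb F_2^w)$$
for a regular $E_1\in\Upsilon_u$ and a linear map $R$.

**Lemma 6 (extraction).** *Let $b$ be a unit vector supported on $u$-good forms, whose value on such a form depends only on $E_1$. In the state $\sum_Eb(E)\tau_E|\Phi_{u+w}(\phi)\rangle$, measure the first $u$ columns $X_1$ and their table $f_1$. Suppose $X_1$ is injective, and let $F$ be the fold of $(X_1,f_1)$.*

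*Then $F\phi$ is anchored, and a circuit depending only on $(X_1,f_1)$ turns the remaining state into exactly $|\Phi_w(F\phi)\rangle$. With $m=u+w$, it uses $O(nm^2+m^3)$ gates and $O(m^2)$ ancillae.*

To **extract** $u$ columns is to perform this procedure and append $F$ to $C$. When $u=1$ and the measured column is zero, we simply drop it and its row of the table.

A **pass** with window size $w$ and length $p\ge2w$ proceeds as follows.

1. Anchor $\phi$ and transcribe $2w$ copies.
2. Extract $w$ columns at once. Abort the pass if they are dependent.
3. Repeat $p-2w$ times: grow the window with a fresh copy, then extract one column.
4. Extract the remaining $w$ columns one at a time.

A pass has width $2w$ and uses at most $p+1$ copies.

**Lemma 7.** *For $w$ larger than an absolute constant, the evolution of $d$ during a pass is within total variation distance $O(2^{-w/4}+p2^{-w/2})$ of the following ideal process.*

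- *It aborts with probability at most $2^{w-d}$.*
- *Otherwise $d$ becomes $d-w+r$, where $\Pr[r=j]=O(2^{-j/2})$.*
- *Each of $p-w$ further steps then lowers the current $d$ by one with probability $1-2^{-d}$, and otherwise leaves it unchanged.*

### B. Resource accounting

**Proof of Theorem 1(a).** Set $p=n+2\Lambda+c_1$ and $w=4\lceil\log_2(n/\delta)\rceil+c_2$, for integer constants $c_1,c_2$ chosen below. If $\Pr[r=j]=O(2^{-j/2})$, summing two geometric series gives
$$\mathbb E\min\{1,2^{r-(p-n)}\}=O(2^{-(p-n)/2})=O(2^{-c_1/2}\delta).\tag{3}$$

If $n<2w$, run one round of size $p=O(w)$. By Lemmas 2 and 4 and Markov's inequality, (3) bounds the probability that $d>0$ afterwards.

If $n\ge2w$, initialise $C$ to a uniformly random Clifford, which takes time $O(n^3)$ and has $O(n^2)$ gates [8, 9]. Then run one pass. The stabilizer group of $C|\psi\rangle$ has $2^{n-d}$ diagonal elements, and each non-identity element is diagonal with probability $1/(2^n+1)$. Hence $\mathbb E\,2^{n-d}<2$, and the ideal pass aborts with probability at most $2^{w+1-n}\le2^{1-w}$.

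Each single-column step of the ideal pass halves $2^d-1$ in expectation. Given $r$, the final $d$ is therefore nonzero with probability at most $2^{n-w+r}2^{-(p-w)}=2^{r-(p-n)}$. By (3) and Lemma 7, the total failure probability is
$$O\big(2^{-c_1/2}\delta+2^{-w/4}+p2^{-w/2}\big).$$
This is at most $\delta$ once $c_1$, and then $c_2$, are large enough. Both cases use at most $p+2$ copies.

**Proof of Theorem 1(b).** By Lemma 2 there is an integer $c_0\ge1$ with $\mathbb E\,2^{\operatorname{rk}E/3}\le2^{c_0/3}$ for all $m$. Put $\Psi=(2^d-1)^{1/3}$, so that $\Psi\ge1$ unless $d=0$. Lemma 4 and Jensen's inequality show that a round of size $m$ satisfies
$$\mathbb E\,\Psi'\le\Psi\cdot\mathbb E\,2^{(\operatorname{rk}E-m)/3}\le\Psi\cdot2^{-(m-c_0)/3}.$$

We may assume $k\le n$. If $k\ge2c_0$, run $J=\lceil(n+3\Lambda)/(k-c_0)\rceil$ rounds, with sizes $c_0<m_j\le k$ satisfying $\sum_j(m_j-c_0)=n+3\Lambda$. Afterwards $\mathbb E\Psi\le2^{-\Lambda}\le\delta$. The number of copies is
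$$n+3\Lambda+(c_0+1)J+1=n+O(n/k+\Lambda).$$

In a round of size one, $\operatorname{rk}E$ is uniform on $\{0,1\}$, so $\mathbb E\Psi'\le\frac12(1+2^{-1/3})\Psi$. Starting from any $d\le D$, it follows that $O(D+\Lambda)$ such rounds reach $d=0$ except with probability $\delta/2$. This covers $k<2c_0$.

**Proof of Theorem 1(c).** For bounded $k$, use part (b). Otherwise set $w=\lfloor k/2\rfloor$ and $p=\lfloor2^{w/4}\rfloor\ge2w$, and run $J=\lfloor n/p\rfloor$ passes. Let $d_j$ be the dimension after pass $j$. A pass appends at most $p$ Hadamard gates to $C$, so $|d_j-d_{j-1}|\le p$ always.

Define $Z_j=d_j-d_{j-1}+p$ if $d_{j-1}\ge2p$, and $Z_j=0$ otherwise. Then $0\le Z_j\le2p$. In the second case $d_j<3p$, so induction gives
$$d_j\le n-jp+3p+\sum_{l\le j}Z_l\qquad(j\le J).$$

If $d_{j-1}\ge2p$, the ideal pass has $Z_j=r$ except with probability $2^{w-2p}+p2^{-p}=O(1/p)$. The distance in Lemma 7 is also $O(1/p)$. Thus $Z_j$ has expectation $O(1)$, conditioned on any past.

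Since $2^x\le1+x$ on $[0,1]$, we get $\mathbb E\,2^{\sum_jZ_j/(2p)}\le2^{O(J/p)}$. By Markov's inequality, $d_J\le D$ for some fixed $D=O(n/p+p\Lambda)$, except with probability $\delta/2$. Finish with $O(D+\Lambda)$ rounds of size one. The total is $n+O(n/p+p\Lambda)$ copies, and $p=\Theta(2^{k/8})$.

**Running times in (a)–(c).** The circuit $C$ has $O(nt)$ gates. Applying it to every copy and computing the final tableau costs $O(nt^2)$. Each round, growth or extraction costs $O(nk^2+k^3)$. There are $O(t)$ of these in (a) and (c), where $k=O(t)$. In (b), a round of size $m\le n$ costs $O(nm^2)$, and these costs sum to $O(nt^2)$. ∎

For part (d), recall the fibres of [3]. The set $\mathcal F_h$ consists of the binary $n\times t$ matrices whose row weights modulo 4 and pairwise row inner products are given by $h$, and whose rows together with the all-ones vector $\mathbf 1$ are independent. Let $|\mathcal F_h\rangle$ be their uniform superposition.

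**Lemma 8.** *For $t>n$ and $0<\zeta<1/2$, there is a circuit of $O(n^2t\log(n/\zeta))$ gates that, controlled on $h$, prepares $|\mathcal F_h\rangle$ to Euclidean error $\zeta$ whenever $\mathcal F_h\ne\emptyset$.*

**Proof of Theorem 1(d).** Ref. [3, App. E] shows that, given such a preparation circuit with $\zeta=\delta/40$, its algorithm fails with probability at most $\delta$ on $t=n+\Lambda+4$ copies. Its other steps take time $O(n^2t\log(1/\delta))$. Substitute Lemma 8. ∎

## III. Discussion

At fixed failure probability, the optimal $n+O(1)$ copies can be processed with $O(n\log n)$ qubits in cubic time. The leading coefficient one needs no persistent quantum memory, provided the number of copies per measurement grows with $n$, however slowly.

Two questions remain. First, we neither achieve nor rule out a coefficient of exactly one at a single fixed $k$. Second, part (a) has $2\Lambda$ where the collective bound has $\Lambda$. The factor two comes from the exponent in Lemma 2, and we do not know whether small memory forces it. We have not optimised the implied constants.

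## Appendix A: Efficient isotypic compression

We use two routines, each with $O(m^2)$ ancillae.

*Multiplication by $g\in GL_m$.* Gaussian elimination on a scratch copy expresses $g$ as a fixed list of $O(m^2)$ elementary operations, each switched on by a recorded bit. This takes $O(m^3)$ reversible gates. One elementary operation costs $O(n)$ gates on $X$ and $O(m)$ gates on a table. So, controlled on $g$, the maps $X\mapsto Xg^{\pm1}$ and $f\mapsto f\circ g$ can be applied in place with $O(nm^2+m^3)$ gates. The record is then uncomputed.

*The uniform superposition $|GL_m\rangle$.* A known fraction, greater than $1/4$, of binary matrices is invertible. Exact amplitude amplification [10] therefore prepares this state with $O(m^3)$ gates.

### Proof of Lemma 1

Define
$$\chi_g(f)=i^{\sum_jf(ge_j)},\qquad c(E)=\mathbb E_{g\in GL_m}\,\chi_g(E).$$
Then $c$ is invariant under $E\mapsto E\circ g$. Append $|GL_m\rangle$ to $|\phi\rangle^{\otimes m}\propto\sum_{Z\in W^m}i^{\sum_jq(Ze_j)}|Z\rangle$, and replace $Z$ by $X=Zg^{-1}$. The state becomes proportional to
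$$\sum_{X\in W^m}|X\rangle\sum_g\chi_g(q\circ X)|g\rangle .$$

Let $h_g(\ell)=\operatorname{wt}(\ell g)\bmod4$, a form on row vectors. If $f$ has table $(\alpha,\beta)$, then
$$\chi_g(f)=i^{\sum_j\alpha_jh_g(e_j)+2\sum_{j<l}\beta_{jl}B_{h_g}(e_j,e_l)}.$$
So the table of $h_g$ is the usual Fourier label of the character $\chi_g$.

From $h=h_g$ alone we compute a matrix $\sigma(h)\in GL_m$ whose rows are $B_h$-orthogonal and have $h$-value 1. We start with the classical diagonalisation of non-alternating forms [11]. In a nondegenerate non-alternating space, choose a basis vector $y$ with $B_h(y,y)=1$, and make the other basis vectors orthogonal to it. If their span is nonzero and alternating, replace $y$ by $y+v$ for one of them, $v$, and orthogonalise again. The new complement is non-alternating, since it contains $y+v'$ for any $v'$ in the old complement with $B_h(v,v')=1$. Now recurse on the complement.

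This gives an orthogonal basis with values $\pm1$. If $\nu$ values equal $-1$, evaluating $\sum_\ell i^{h(\ell)}$ in two ways gives $(1+i)^{m-\nu}(1-i)^\nu=(1+i)^m$. Hence $4\mid\nu$. Sort these vectors into quadruples, and replace each by the sum of the other three in its quadruple. The basis remains orthogonal and all values become 1. The procedure uses $O(m^2)$ recorded elementary operations, so it costs $O(m^3)$ gates and $O(m^2)$ ancillae.

Let $\mathcal O=\{h_g:g\in GL_m\}$ and $G=\{g:h_g=h_I\}$. Since $h(\ell\sigma(h))=\operatorname{wt}(\ell)\bmod4$, the map $g\mapsto(h_g,\sigma(h_g)g)$ is a bijection from $GL_m$ to $\mathcal O\times G$. Its inverse is $(h,o)\mapsto\sigma(h)^{-1}o$.

Apply this map. The $G$ register is now in a fixed uniform superposition and can be discarded. The inverse Fourier transform over $\Upsilon_m$, which has $O(m^2)$ gates, gives the table $q\circ X+E$ the amplitude
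$$a(E)=\sqrt{|\mathcal O|/|\Upsilon_m|}\;\overline{c(E)}.\tag{4}$$
For $m=1$ we have $|\mathcal O|=1$ and $|c|=1$. ∎

### Proof of Lemma 8

Call a list of initial rows valid if it meets all the defining constraints of $\mathcal F_h$ that involve only those rows. Ref. [3, App. B] proves that, when $\mathcal F_h\ne\emptyset$, every valid list of $j-1<n$ rows has the same positive number of valid next rows. It suffices to prepare the uniform superposition of next rows to error $\zeta/n$.

Let $A$ have rows $\mathbf 1,x_1,\dots,x_{j-1}$. Maintain an invertible matrix $T$ with $AT=(I_j\ \,0)$, stored as $O(jt)$ recorded column operations. Adding a row needs $O(t)$ more operations, and multiplying a vector by $T$ costs $O(nt)$ gates.

The parity and inner-product constraints on the next row read $Ax=s$, with $s$ determined by $h$. Their solutions are the vectors $T(s,y)$ for $y\in\mathbb F_2^{t-j}$. Such an $x$ is valid when its weight modulo 4 is correct and $x^{\mathsf T}T$ has a nonzero entry beyond position $j$. So we can prepare the uniform superposition of solutions, and test validity, with $O(nt)$ gates.

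At least $1/8$ of the solutions are valid. Indeed, on this affine space the indicator of correct weight is a Boolean polynomial of degree at most two. Multiply it by a linear functional that vanishes on the rows of $A$ and equals 1 at some valid row. The product is a nonzero polynomial of degree at most three, supported on valid rows. By the Reed–Muller distance bound, it is nonzero on at least $1/8$ of the points.

Given a constant lower bound on the marked fraction, fixed-point amplitude amplification [12] prepares the normalised marked component to Euclidean error $\varepsilon$ with $O(\log(1/\varepsilon))$ preparations and tests. The circuit does not depend on the exact fraction, so it works coherently in $h$ and the earlier rows. Take $\varepsilon=\zeta/n$, repeat for all $n$ rows, and uncompute $T$. ∎

## Appendix B: Proof of the rank bound

We prove Lemma 2. By (4) it suffices to bound sums of $|c(E)|^2$. We may assume that $m$ exceeds a suitable absolute constant.

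**A recurrence.** For $b\in\mathbb Z_4$ we have $\chi_g(b[\ell])=i^{b\operatorname{wt}(\ell g)}$. Summing over all functionals gives
$$\sum_\ell c(E+b[\ell])=(1+i^b)^mc(E).$$

Let $E$ be regular of rank $r$. It descends to a nondegenerate form on $V=\mathbb F_2^m/\operatorname{rad}E$. The functionals vanishing on $\operatorname{rad}E$ are $\ell_y=B_E(y,\cdot)$ for $y\in V$. The invertible maps acting trivially on $V$ fix $E$ and permute the remaining functionals transitively. For any such remaining functional $\ell_*$,
$$(2^m-2^r)\,c(E+b[\ell_*])=(1+i^b)^mc(E)-\sum_{y\in V}c(E+b[\ell_y]).\tag{5}$$
The left side is read as zero when $r=m$.

Call a form even if all its values are even, and odd otherwise. For $b=\pm1$, the form $E+b[\ell_*]$ is regular and odd, of rank $r+1$. On $V$, the radical of $E+b[\ell_y]$ is $\{z:z=B_E(y,z)y\}$. It follows that:

- If $E(y)$ is even, then $E+b[\ell_y]$ is regular of rank $r$.
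- If $E(y)$ is odd, then $E+b[\ell_y]$ has rank $r-1$, and is regular exactly when $E(y)=-b$.
- The form $E+b[\ell_y]$ is even for exactly one $y$, namely the one with $\ell_y\equiv E\pmod2$.

Let $M_r$ and $M'_r$ be the maxima of $|c|$ over regular odd and regular even forms of rank $r$, respectively. An empty maximum is zero. Put
$$\mu_r=2^{-rm/2+r^2/4-r},\qquad x_r=M_r/\mu_r,$$
and note that
$$2^m\mu_{r+1}=2^{(m+r)/2-3/4}\mu_r=2^{r-2}\mu_{r-1}.\tag{6}$$
We will show that $x_r=O(1)$.

**Irregular forms.** An irregular form of rank $r$ is $E+2[\ell_*]$ for a regular $E$ with the same bilinear part. By (5) with $b=2$, its coefficient has modulus at most
$$\frac{M_r}{2^{m-r}-1}\ \text{ if it is odd},\qquad\frac{M'_r}{2^{m-r}-1}\ \text{ if it is even}.\tag{7}$$

**Even forms.** Apply (5) to a regular even $E$ with $b=1$. The term $y=0$ is $c(E)$, and the other terms belong to regular odd forms of rank $r$. Hence $(2^{m/2}-1)M'_r\le2^mM_{r+1}+2^rM_r$. By (6),
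$$M'_r\le2\cdot2^{r/2}\mu_r\,(x_{r+1}+x_r).\tag{8}$$

**Odd forms.** Let $r\ge1$. By the diagonalisation in Appendix A, every regular odd form of rank $r+1$ equals $E+b[\ell_*]$, with $b=\pm1$ and $E$ regular and odd of rank $r$. For such an $E$,
$$\#\{y\in V:E(y)=-b\}=\frac14\sum_{j=0}^3i^{jb}\sum_{y\in V}i^{jE(y)}\le2^{r-2}+2^{r/2}.$$
Here the term $j=2$ vanishes because $E$ is odd, and (2) bounds the terms $j=1,3$.

Insert this count, the three cases above, and (7) into (5). For $2\le r<m$ we obtain
$$(2^m-2^r)M_{r+1}\le(2^{m/2}+2^r)M_r+\big(2^{r-2}+2^{r/2}+2^{2r-m}\big)M_{r-1}+M'_r+M'_{r-1}.$$
Set $\epsilon_r=2^{-r/2}+2^{-(m-r)/2}$. Dividing by the quantity in (6) and using (8) gives
$$\big(1-2^{r-m}-O(2^{-m/2})\big)x_{r+1}\le x_{r-1}+O(\epsilon_r)(x_r+x_{r-1}).$$
For large $m$, the factor on the left is at least $1/4$ and equals $1-O(\epsilon_r)$. Therefore
$$x_{r+1}\le(1+O(\epsilon_r))\max\{x_r,x_{r-1}\}.$$

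At ranks zero and one, (5) and $|c|\le1$ give $(2^m-1)M_1\le2^{m/2}+1$ and $(2^m-2)M_2\le2^{m/2}M_1+2$. So $x_1,x_2=O(1)$. Since $\sum_{r\le m}\epsilon_r=O(1)$, we conclude that $M_r=O(\mu_r)$ for all $r$. Then (8) gives $M'_r=O(2^{r/2}\mu_r)$.

**Counting.** There are at most $4\cdot2^{r(m-r)}$ subspaces of codimension $r$. There are $2^{r(r+3)/2}$ forms on an $r$-dimensional space, and a fraction $2^{-r}$ of them are even. The regular forms of rank $r$, odd and even together, thus contribute
$$O\big(2^{r(m-r)+r(r+3)/2}\mu_r^2\big)=O(2^{-r/2})$$
to $\sum_E|c(E)|^2$.

For each bilinear part of rank $r<m$, irregular forms outnumber regular ones by the factor $2^{m-r}-1$. By (7), they contribute $O(2^{-r/2}2^{r-m})$. This is $O(2^{-r/2})$, and its sum over $r$ is $O(2^{-m/2})$. ∎

## Appendix C: Remaining proofs

### Proof of Lemma 3

After the first two parts of the fold, the support is $\mathbb F_2^u\oplus\bar W$ with $\dim\bar W=d-u$. The phase is a form $\tilde q$ with $\tilde q(y,0)=-E_1(y)$. The amplitude of $F\phi$ at $(v,\bar x)$ vanishes unless $\bar x\in\bar W$, and then
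$$\langle v,\bar x|F|\phi\rangle=2^{-(d+u)/2}\sum_y(-1)^{v\cdot y}\,i^{\tilde q(y,\bar x)}.\tag{9}$$
Up to a phase, this is the sum in (2) for the form $-E_1+2[\ell]$, where $\ell$ runs over all functionals as $v$ varies. It is nonzero for exactly $2^{\operatorname{rk}E_1}$ values of $v$. So the support has size $2^{d-u+\operatorname{rk}E_1}$. ∎

### Proof of Lemma 4

The map $X|_Y$ is injective, so Lemma 3 gives $d'=d-\dim\operatorname{rad}(E|_Y)$.

For $\kappa\in K$ we have $B_f(\cdot,\kappa)=B_E(\cdot,\kappa)$. Hence $\operatorname{rad}E\subseteq K^\perp$. Write $z\in\operatorname{rad}E$ as $y+\kappa$, with $y\in Y$ and $\kappa\in K\cap K^\perp$. Both $z$ and $\kappa$ are $B_E$-orthogonal to $Y$. So $y\in\operatorname{rad}(E|_Y)$, and $Xy=Xz$. Consequently
$$d'\le d-\dim X(\operatorname{rad}E).$$

Thus $2^{d'}-1$ is at most the number of nonzero functionals on $W$ that vanish on $X(\operatorname{rad}E)$. The measured $X$ is uniform in $W^m$ and independent of $E$. Each such functional therefore vanishes there with probability $2^{\operatorname{rk}E-m}$. ∎

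### Proof of Lemma 5

Let $X$ and $f=q\circ X$ be the contents of the window. Prepare a uniform superposition over $v\in\mathbb F_2^w$, and add $Xv$ to the fresh register. When that register holds $x\in W$, the phase is
$$i^{q(x+Xv)}=i^{q(x)}\,i^{f(v)}\,(-1)^{B_q(x,Xv)}.$$
Cancel $i^{f(v)}$ using the table, and apply Hadamard gates to the $v$ register. It now holds $(B_q(x,Xe_j))_j$.

We have obtained the whole table of $(X,x)$ except for its last diagonal entry $q(x)$, which is still a phase. For this entry, append the state $|\theta\rangle=\frac12\sum_{b\in\mathbb Z_4}i^{-b}|b\rangle$. Write $\Phi=\Phi_{w+1}(\phi)$, and let $P=|\theta\rangle\langle\theta|$ act on that entry. Since $2P|b\rangle=i^b|\theta\rangle$, our state is exactly $2P\Phi$. Moreover,
$$P=\tfrac14\sum_{b\in\mathbb Z_4}i^{-b}\,\tau_{b[\ell_0]},$$
where $\ell_0$ is the last coordinate functional.

For $g\in GL_{w+1}$ let $U_g|X'\rangle|f'\rangle=|X'g\rangle|f'\circ g\rangle$. The average $\Pi=\mathbb E_gU_g$ is the orthogonal projector onto invariant vectors. We have $U_g\tau_E\Phi=\tau_{E\circ g}\Phi$, and so
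$$4\Pi P\Phi=\Phi+\eta,\qquad\eta=\frac1{2^{w+1}-1}\sum_{\ell\ne0}\sum_{b=1}^3i^{-b}\,\tau_{b[\ell]}\Phi .$$
The vectors $\tau_E\Phi$ are orthonormal, so $\|\eta\|^2=3/(2^{w+1}-1)$.

Now apply one Grover iteration, in the manner of oblivious amplitude amplification [13]:
$$(1-2P)(2\Pi-1)\,2P\Phi=(1-2P)\big((1-2P)\Phi+\eta\big)=\Phi+(1-2P)\eta .$$
The distance from $\Phi$ is $\|\eta\|$.

To implement $2\Pi-1$, prepare $|GL_{w+1}\rangle$, apply $U_g$ controlled on it, reflect about $|GL_{w+1}\rangle$, and undo the controlled $U_g$. This restores the ancilla exactly. The routines of Appendix A give the stated costs. ∎

### Proof of Lemma 6

The measurement fixes $E_1=f_1-q\circ X_1$, a regular form of some rank $r$. Its good extensions correspond to the maps $R$ modulo maps into $\operatorname{rad}E_1$, so there are $2^{rw}$ of them. They have equal amplitudes. The remaining state is therefore uniform over these extensions $E$ and over the last $w$ columns in $W^w$.

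Apply $N$ to every column. In the notation of the proof of Lemma 3, the matrix becomes
$$X=\begin{pmatrix}I_u&A\\0&\bar X\end{pmatrix},\qquad A\in\mathbb F_2^{u\times w},\quad\bar X\in\bar W^w.$$
Subtract $f_1\circ(I_u\ \,A)$ from the table, which then holds $\tilde q\circ X+E$.

Next, controlled on $A$, compose the table with the map $(y,z)\mapsto(y+Az,z)$. This map permutes the good extensions of $E_1$. So for every $A$ we obtain the same uniform superposition, over $\bar X$ and over the tables
$$f(y,z)=\tilde q(y,\bar Xz)+E_1(y+Rz).$$
The register $A$ is thus unentangled, and we discard it.

Since $f(y,0)=0$, we can write $f(y,z)=2\,y\cdot Tz+f_2(z)$, where $T$ and $f_2$ are blocks of the stored table. Move $T$ into the place of $A$, and set $X'=\binom{T}{\bar X}$. By (9), for every $z$,
$$\langle X'z|F|\phi\rangle=2^{-(d+u)/2}\,i^{f_2(z)}\sum_yi^{-E_1(y+Rz)}=\gamma\,i^{f_2(z)}.$$
Here $\gamma=2^{-(d+u)/2}\sum_yi^{-E_1(y)}$, which is nonzero by (2).

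Taking $z=0$ shows that $F\phi$ is anchored. Let $W'$ and $q'$ be its support and form. The same identity gives $X'\in W'^w$ and $f_2=q'\circ X'$.

Our state is therefore a uniform superposition of $2^{(d-u)w}2^{rw}$ distinct basis vectors of the form $|X'\rangle|q'\circ X'\rangle$. By Lemma 3 this number is $|W'|^w$, so all such vectors occur, and the state is $|\Phi_w(F\phi)\rangle$.

Applying $N$ to the columns costs $O(nm^2)$ gates. The table updates cost $O(m^3)$ gates and $O(m^2)$ ancillae. ∎

### Proof of Lemma 7

Consider the transcription error $E\in\Upsilon_{2w}$, and let $U=\mathbb F_2^w\oplus0$. If $E$ is regular and $U+\operatorname{rad}E=\mathbb F_2^{2w}$, then $E$ is $w$-good. To see this, choose a linear $R$ with $(Rz,z)\in\operatorname{rad}E$ for all $z$. Then $E(y,z)=E(y+Rz,0)$. The restriction $E|_U$ is regular because its radical lies in $\operatorname{rad}E$.

By invariance of $a$, given $\operatorname{rk}E=r$ the radical is a uniformly random subspace of codimension $r$. Fewer than $2^w$ nonzero functionals vanish on $U$, and each vanishes on the radical with probability at most $2^{r-2w}$. By Lemma 2, the forms that are not $w$-good have total weight
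$$O(2^{-w})+\sum_rO(2^{-r/2})\min\{1,2^{r-w}\}=O(2^{-w/2}).$$

Define the ideal pass by two changes. Replace $a$ by its normalised restriction to $w$-good forms, which moves the state by $O(2^{-w/4})$ in trace distance. Also replace the output of every growth step by the exact window.

Lemma 6 applies to the first extraction of the ideal pass, because all good extensions of a given $E_1$ lie in one $GL_{2w}$-orbit. The measured columns are uniform in $W^w$ and independent of $E_1$. They are linearly dependent with probability at most $2^{w-d}$. Otherwise Lemma 3 gives the new dimension $d-w+r$, where $r=\operatorname{rk}E_1=\operatorname{rk}E$ has the stated distribution by Lemma 2.

From then on, the ideal learner holds an exact window of the current anchored state. Each extracted column is uniform in the current support. A nonzero column lowers $d$ by one and leaves an exact window, by Lemmas 3 and 6 with $E=0$. A zero column has a zero row in the table, so dropping it leaves an exact window and the same $d$.

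By Lemma 5, at each of the at most $p$ growth steps the real circuit maps the ideal input to within trace distance $O(2^{-w/2})$ of the ideal output. Quantum channels do not increase trace distance, so these errors add up to the claimed bound. ∎
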